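# A Gittins Type Index Theorem for Dependent Arms with a Weighted Exchangeable Prior

Claude

*Autonomous unpublished manuscript*

**Summary.** A Decision Maker (DM) tests trials from finitely many randomly evolving trees, of which bandit arms are a special case. An unknown set $K$ of trees is good, and each good tree contains a hidden path along which the outcomes have different laws. The trees are independent only given $K$, so a test of one informs the DM about the others. She minimizes the expected undiscounted cost of the tests made in bad trees. We assume that costs are bounded away from zero and that a bad tree can be recognized, with arbitrarily small error, at finite expected cost. We prove that an index rule is optimal whenever the prior has the form $\mu(K)=a_{|K|}\prod_{i\in K}w_i$, and that the rule does not depend on the numbers $a_k$. Conversely, for three or more trees and under a nondegeneracy condition, no other prior admits an index theorem, even if the indices are recomputed from the posterior. For arms with i.i.d. observations the index is explicit. When exactly one tree is good, the same rule also minimizes the cost of the tests made off the hidden path.

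*Key words:* Gittins index, dependent arms, exchangeability, random forest, priority rules.

## 1 Introduction

Presman and Sonin [20] proved an index theorem for independent trials on a randomly evolving forest. Their model extends those of Mitten [17] and Denardo et al. [3], and their index extends that of Gittins and Jones [5]. They contrast this theory with the bandit problems of Feldman [4] and of their own book [19]. There a test of one arm changes the beliefs about the others, and the Gittins rule may fail.

The purpose of this paper is to find which dependence an index theorem can tolerate. We answer the question when each arm has two hidden states, good and bad, and the criterion is the total expected *loss*, that is, the undiscounted cost of testing bad arms. If the good arms share the highest mean reward and the costs are the shortfalls from it, this loss is the Bayes regret over an infinite horizon.

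Let $K\subset\{1,\dots,n\}$ be the set of good arms. Its law $\mu$ is *weighted exchangeable* (see [1]) if

$$\mu(K)=a_{|K|}\,w_K,\qquad w_K=\prod_{i\in K}w_i,\qquad w_i>0,\quad a_k\ge0. \tag{1}$$

Independent arms correspond to constant $a_k$. The class also contains negatively dependent laws, such as "exactly $k$ arms are good". It contains positively dependent laws too, such as arms whose odds of being good share an unknown factor.

The index of a trial $e$ is a weighted likelihood ratio multiplied by

$$g(e)=\sup_\pi\frac{R^\pi(e)}{C^\pi(e)}. \tag{2}$$

Here $\pi$ starts with $e$, uses only trials that follow $e$, and may quit. The numerator is the probability that $\pi$ never abandons a *good* arm. The denominator is its expected cost on a *bad* arm. Thus, unlike in [20], the two parts of the ratio are computed under different laws.

Theorem 1 shows that this index is optimal for every prior (1), provided that costs are bounded away from zero and a detectability assumption holds. Both conditions are automatic for a finite forest with positive costs. Theorem 2 shows that (1) is necessary for nondegenerate priors on three or more arms. Theorem 3 treats the search for a single hidden path, where trials within one tree are also dependent.

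Sections 2 and 3 describe two special cases and earlier work. Section 4 contains the model and the theorems, and Section 5 explains the main idea. Sections 6 and 7 give the proofs. In Section 8 we calculate the index, leaving one computation to the Appendix. Section 9 relates the results to the classical theory.

## 2 An elementary model of dependent trials

There are $n$ trials, and a random set $K$ of them is good. Testing a good trial ends the process. Testing a bad trial $i$ costs $c_i$. We call such trials *elementary*. A strategy is simply an order of testing.

Suppose that a set $B$ is tested first, then $i$, then $j$. The loss of this order minus the loss with $i$ and $j$ interchanged is

$$c_i\,\mu\{K\cap(B\cup\{i\})=\emptyset,\ j\in K\}-c_j\,\mu\{K\cap(B\cup\{j\})=\emptyset,\ i\in K\}. \tag{3}$$

Under (1) the two probabilities are in the proportion $w_j:w_i$ for every $B$. Hence it is optimal to test in decreasing order of $w_i/c_i$.

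For independent trials this is Mitten's rule. For $|K|=1$ it is the classical rule of search for one object. Kadane and Simon [8] treat these two cases together. Lidbetter [13] used the prior (1), with $|K|$ fixed and $w_i=c_i$, as an equalizing strategy in a search game.

This interchange argument does not cover trials that give partial information or open new trials.

## 3 Repeated observations. Feldman's model

Suppose that arm $i$ produces i.i.d. observations with law $P_i$ if it is good and $Q_i\ne P_i$ if it is bad. Each use of a bad arm $i$ costs $c_i>0$, and at least one arm is good.

Feldman [4] proved that the myopic rule is optimal for two identical arms of which exactly one is good. Rodman [21] extended this to $n$ identical arms with one good arm; see also [19]. Keener solved the case of two unequal arms and two hypotheses [9], and the case of independent arms [10], by means of ladder variables. These works include finite horizons or discounting, which we do not consider.

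For the total loss, we solve the problem for any number of unequal arms and any prior (1). Let $\Lambda_i$ be the current likelihood ratio of the observations of arm $i$. Corollary 1 shows that it is optimal to use an arm with the largest value of

$$\frac{w_i\Lambda_i}{c_i}\,\exp\Big\{-\sum_{k\ge1}\frac{1-\|P_i^k-Q_i^k\|}{k}\Big\}. \tag{4}$$

Here $P_i^k$ and $Q_i^k$ are product measures, and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The exponential factor is the constant introduced by Lorden [14] in sequential testing.

Other index theorems allow dependence of different kinds. In [11] and [27] payoffs are correlated through ancestors that have already been observed. In [24] the filtrations of the arms are conditionally independent. In our model the source of the dependence stays hidden.

## 4 Hidden path model. Formulation and results

Trials are the edges of a finite or countable forest with roots $1,\dots,n$. As in [20], $N(e)$ is the set of immediate followers of $e$, and $T(e)$ consists of $e$ and all its followers. For $f\in T(e)$, let $[e,f]$ be the route from $e$ to $f$, with both ends included. Two distinct trials are *siblings* if both are roots or both belong to the same $N(e)$.

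Each trial $e$ has the following parameters:

1. a cost $c(e)\ge c_0$, where $c_0>0$ is a constant;
2. a law $Q_e$ for its outcome $\xi_e$, which takes values in a Borel space;
3. measurable functions $\ell_f(\xi_e)\ge0$, $f\in N(e)$, of which finitely many are positive at each outcome, and such that $q(e):=1-\sum_f\int\ell_f\,dQ_e\ge0$.

Under the *bad* law $\mathbf Q$, all outcomes are independent with laws $Q_e$.

Under the *good* law $\mathbf P_e$ on $T(e)$, a hidden path $H$ starts at $e$. With probability $q(e)$ it ends there, and the outcome of $e$ is a special symbol called *success*. With probability $\ell_f(\xi)Q_e(d\xi)$, the outcome lies in $d\xi$ and the path continues from $f$ by the same mechanism. Trials off the path have independent outcomes with their bad laws. The path may be infinite. We write $\mathbf E_Q$ and $\mathbf E_e$ for the two expectations.

A set $K$ of roots is drawn from $\mu$. Given $K$, the trees are independent, with law $\mathbf P_i$ for $i\in K$ and $\mathbf Q$ otherwise. Denote this conditional law by $\mathbf P^K$, and the path in tree $i$ by $H_i$.

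At first the roots are available. A tested trial $e$ becomes unavailable, its outcome is observed, and the trials $f\in N(e)$ with $\ell_f>0$ become available. The other followers cannot lie on a path and carry no information, so they are omitted. A success closes its whole tree.

An integer $r\ge1$ is fixed. The process ends at the $r$-th success or when no trial is available. The DM cannot quit. Her strategy may be randomized and may depend on the whole history.

We call a tree an *arm* if at most one $\ell_f$ is positive at each outcome. Any two laws for a sequence of discrete observations define an arm. The trials are the finite histories, $\ell$ is the one-step likelihood ratio, and an observation that is impossible under the bad law counts as a success.

**Problem I.** *Minimize the expected cost of the tests made in bad trees.*

**Problem II.** *For $|K|=1$ and $r=1$, minimize the expected cost of all tests made off the hidden path.*

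A *probe* of $e$ is a strategy on $T(e)$ alone, starting with $e$ available, that may quit at any time. Let $C^\pi(e)$ be its expected cost under $\mathbf Q$. Let $R^\pi(e)$ be the $\mathbf P_e$-probability that it tests every trial of $H$. Define $g(e)$ by (2), with the supremum over probes that test $e$.

**Assumption D (detectability).** For every $e$ and $\varepsilon>0$, some probe has $C^\pi(e)<\infty$ and $R^\pi(e)>1-\varepsilon$.

In a finite forest this holds because a probe can test everything. Under Assumption D we have $0<g(e)\le1/c(e)$.

Let $\ell(e,f)$ be the product of $\ell_{f'}$ over $f'\in[e,f]\setminus\{e\}$. For a trial $f$ in the tree with root $i$, put

$$W(f)=w_i\,\ell(i,f),\qquad \alpha(f)=W(f)\,g(f).$$

The index $\alpha(f)$ is known when $f$ becomes available and never changes afterwards. An *index rule* always tests an available trial with the largest index, breaking ties arbitrarily.

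Finally, under $\mathbf P_e$ define

$$M_e=\inf_{f\in H}\ell(e,f)\,g(f).$$

**Theorem 1.** *Let Assumption D hold and let $\mu$ have the form (1). Suppose that $r=1$, or that all hidden paths are almost surely finite. Then every index rule is optimal in Problem I. The minimal loss, finite or infinite, is*

$$\sum_{S\neq\emptyset}a_{|S|-1}\,w_S\;\mathbf E\,{\sum_{i\in S}}^{(r)}\frac1{w_iM_i}. \tag{5}$$

*Here $S$ ranges over sets of roots, the $M_i$ are independent, $\sum^{(r)}$ is the sum of the $\min(r,|S|)$ smallest terms, and $0\cdot\infty=0$.*

The rule depends neither on $r$ nor on the numbers $a_k$. Thus the DM need not know how many trees are good.

For the converse we use a weak notion of an index theorem. For $z\in(0,\infty)^n$, let $\mu_z(K)$ be proportional to $\mu(K)\prod_{i\in K}z_i$. This is the posterior after observations with likelihood ratios $z_i$.

Call $\mu$ *indexable* if for every $z$ there is a linear order on the pairs $(i,c)$, $c>0$, with the following property. In the elementary model with law $\mu_z$ and any costs $c_1,\dots,c_n$, it is optimal to begin with the trial whose pair $(i,c_i)$ is senior. So the priority of a trial may depend on the whole posterior, but not on the costs of its competitors.

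**Theorem 2.** *Let $n\ge3$, and suppose that $\mu\{i\in K,\ j\notin K,\ k\notin K\}>0$ for all distinct $i,j,k$. Then $\mu$ is indexable if and only if it is weighted exchangeable.*

Some nondegeneracy is needed: a trial that is surely good can be tested first, whatever the law of the others.

**Theorem 3.** *Let Assumption D hold, let $|K|=1$, and put $w_i=\mu(\{i\})>0$. Then every index rule is optimal in Problem II. The minimal loss is*

$$\sum_{\{i,j\}}\mathbf E\min\Big\{\frac{W(j)}{M_i},\frac{W(i)}{M_j}\Big\}. \tag{6}$$

*The sum is over all pairs of siblings. In each term $(W(i),W(j))$ has its law under $\mathbf Q$, and this pair, $M_i$ and $M_j$ are independent.*

**Remark 1.** In the setting of Theorem 1, let the trees be identical, take $w_i=1$, and break ties uniformly at random. Apply the theorem to the uniform law on sets of size $k$. It follows that for *every fixed* $K$ the index rule has the least loss among strategies invariant under renumbering of the trees.

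**Remark 2.** Suppose that the paths have finite expected cost. In Problem II, every strategy with finite loss tests the whole path, so the index rule also minimizes the expected cost of *all* tests. The same is true in Problem I if the trees are arms and $|K|=r$.

## 5 The idea of the proof

A loss occurs when the DM tests a tree $i\notin K$. We attach this loss to the set $S=K\cup\{i\}$ and collect all losses with the same $S$.

The cost of a probe on a bad tree has a lower bound in terms of its behaviour on a *good* tree. The bound is the expectation of a fee $1/M_i$, paid only if the probe follows the whole path. Therefore all losses attached to $S$ can be estimated under one law $\mathbf P^S$, even if $\mu(S)=0$.

Under this law the trees are independent, and the best one can do is to complete the paths with the smallest weighted fees. The weight of the fee of tree $i$ is $\mu(S\setminus\{i\})$. Condition (1) makes it proportional to $1/w_i$ in every $S$. So one rule is best for all sets $S$ at once.

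The fee is a version of the prevailing charge of Weber [25], in the amortized form used for independent alternatives in [12] and [6].

## 6 Auxiliary results

Assumption D is in force in this section. Fix $e$, and for $f\in T(e)$ put

$$m_e(f)=\min_{f'\in[e,f]}\ell(e,f')\,g(f').$$

Call $f$ a *record* of $T(e)$ if this minimum is attained at $f$. Sums over $f$ below include only trials with $\ell(e,f)>0$. For these, $m_e(f)>0$.

For a probe, let $\sigma$ be the set of tested trials. Let $\partial\sigma$ be the set of trials that become available but are never tested. The definition of the good law gives

$$\mathbf P_e(\,\cdot\,\cap\{f\in H\})=\ell(e,f)\cdot\big(\mathbf Q\text{ outside }T(f)\big)\otimes\mathbf P_f. \tag{7}$$

The event $\{f\in\partial\sigma\}$ does not depend on the outcomes in $T(f)$. Also, $H\not\subset\sigma$ exactly when $H$ meets $\partial\sigma$, and it then meets it once. Hence

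$$1-R^\pi(e)=\mathbf E_Q\sum_{f\in\partial\sigma}\ell(e,f). \tag{8}$$

For $y>0$ define

$$\psi_e(y)=\inf_\pi\{yC^\pi(e)+1-R^\pi(e)\},$$

where the probe that quits at once is allowed. This function is concave and nondecreasing. Assumption D gives $\psi_e(0+)=0$. By (2), $\psi_e(y)<1$ for $y<g(e)$, and $\psi_e(y)=1$ otherwise.

Let $\pi_y$ be the probe that tests the set $\sigma_y=\{f:m_e(f)>y\}$, one generation after another. This is possible because each generation of this set is finite. Denote its expected cost under $\mathbf Q$ by $C_e(y)$.

**Lemma 1.** *The probe $\pi_y$ attains $\psi_e(y)$. Moreover, $C_e(y)<\infty$, $\psi_e(y)=\int_0^yC_e(u)\,du$, and $M_e>0$ almost surely. For every Borel function $h\ge0$,*

$$\mathbf E_e\,h(M_e)=\mathbf E_Q\sum_{f\in T(e)}c(f)\,m_e(f)\,h(m_e(f)). \tag{9}$$

*Proof.* Consider a probe that tests $e$, and let $f\in N(e)$. Fix its randomization and all outcomes outside $T(f)$. Its actions inside $T(f)$ then form a probe of $f$. By (8), it follows that for $y<g(e)$

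$$\psi_e(y)\ge yc(e)+\mathbf E_Q\sum_{f\in N(e)}\ell_f\,\psi_f(y/\ell_f). \tag{10}$$

Put $v(f)=\ell(e,f)\,\psi_f(y/\ell(e,f))$. If $f\in\partial\sigma_y$, then $v(f)=\ell(e,f)$. If $f\in\sigma_y$, then (10) applied to $f$ shows that $v(f)$ is at least $yc(f)$ plus the conditional expectation of the sum of $v$ over $N(f)$.

Iterate this inequality through $k$ generations and discard the nonnegative remainder. Letting $k\to\infty$ gives

$$\psi_e(y)\ge yC_e(y)+\mathbf E_Q\sum_{f\in\partial\sigma_y}\ell(e,f).$$

By (8), $\pi_y$ is optimal and $C_e(y)$ is finite. Thus $C_e(y)$ is a supergradient of $\psi_e$ at $y$, and

$$\psi_e(y)=\int_0^yC_e(u)\,du=\mathbf E_Q\sum_fc(f)\min\{y,m_e(f)\}.$$

Subtracting $yC_e(y)$, we obtain

$$1-R^{\pi_y}(e)=\mathbf E_Q\sum_fc(f)\,m_e(f)\,\mathbf 1\{m_e(f)\le y\}.$$

The left side lies between $\mathbf P_e(M_e<y)$ and $\mathbf P_e(M_e\le y)$. The right side is the distribution function of a probability measure on $(0,\infty)$. That measure is therefore the law of $M_e$. ∎

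**Lemma 2.** *For every probe and every bounded Borel function $h\ge0$,*

$$\mathbf E_e[h(M_e);\,H\subset\sigma]\le\mathbf E_Q\sum_{f\in\sigma}c(f)\,m_e(f)\,h(m_e(f)). \tag{11}$$

*Consequently,*

$$C^\pi(e)\ge\mathbf E_e\big[\mathbf 1\{H\subset\sigma\}/M_e\big]. \tag{12}$$

*Both are equalities if, $\mathbf Q$-almost surely, $\partial\sigma$ consists of records.*

*Proof.* If $f\in H$, then $M_e=\min\{m_e(f),\ell(e,f)M_f\}$. Similarly, for $f'\in T(f)$,

$$m_e(f')=\min\{m_e(f),\ \ell(e,f)\,m_f(f')\}.$$

Apply (7), and then (9) in the tree $T(f)$. This gives

$$\mathbf E_e[h(M_e);\,H\not\subset\sigma]=\mathbf E_Q\sum_{f\in\partial\sigma}\ \sum_{f'\in T(f)}c(f')\,\ell(e,f)\,m_f(f')\,h(m_e(f')).$$

We have $\ell(e,f)m_f(f')\ge m_e(f')$, with equality if $f$ is a record. Every $f'\notin\sigma$ with $\ell(e,f')>0$ occurs exactly once in the double sum. Subtracting from (9) proves (11) and its equality case. For (12), take $h(y)=\min(k,1/y)$ and let $k\to\infty$. ∎

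**Lemma 3.** *Under $\mathbf P_e$, the path $H$ almost surely has a last record.*

*Proof.* Let $\sigma^k$ be obtained by testing, generation by generation, every available trial except records of depth at least $k$. Its boundary consists of records. The equality case of (11) with $h=1$ gives

$$\mathbf P_e(H\subset\sigma^k)=\mathbf E_Q\sum_{f\in\sigma^k}c(f)m_e(f).$$

By (9), this tends to $1$ as $k\to\infty$. A path contained in $\sigma^k$ has no record of depth $k$ or more. Finally, $e$ itself is a record. ∎

## 7 Proofs of the theorems

We shall use the following property of an index rule.

**(P)** After testing $f$, the rule tests only trials of $T(f)$ with index above $\alpha(f)$, for as long as such a trial is available.

Indeed, when $f$ was chosen, every available trial outside $T(f)$ had index at most $\alpha(f)$.

**Proof of Theorem 1.**

*Step 1: a bound for every strategy.* Let $I_i$ indicate that every trial of $H_i$ is tested. Take $i\in S$, and fix the randomization and the realizations of all other trees. The strategy induces a probe of $i$, and this probe is the same under $\mathbf P^{S\setminus\{i\}}$ and $\mathbf P^S$. By (12),

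$$\mathbf E^{S\setminus\{i\}}[\text{cost of the tests in }T(i)]\ge\mathbf E^S[I_i/M_i].$$

Multiply by $\mu(S\setminus\{i\})=a_{|S|-1}w_S/w_i$ and sum over all $S$ and $i\in S$. The loss $L$ of the strategy satisfies

$$L\ge\sum_{S\ne\emptyset}a_{|S|-1}\,w_S\;\mathbf E^S\sum_{i\in S}\frac{I_i}{w_iM_i}. \tag{13}$$

*Step 2: a strategy with finite loss completes enough paths.* Suppose that $L<\infty$ and $a_{|S|-1}>0$. We claim that $\sum_{i\in S}I_i\ge\min(r,|S|)$ holds $\mathbf P^S$-almost surely.

On the opposite event there are fewer than $r$ successes, and some path always has an available trial. The process never ends, so some tree $j$ is tested infinitely often. If $j\in S$, then $I_j=0$. For $r=1$ this is immediate, and for finite paths it holds because a completed path closes its tree.

Suppose this event has positive probability. Take $i=j$ if $j\in S$, and otherwise take any $i\in S$ with $I_i=0$. By countability, there are then fixed $i\in S$, $f\in T(i)$ and $j\notin S\setminus\{i\}$ such that $\mathbf P^S(B\cap\{f\in H_i\})>0$, where

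$$B=\{f\text{ is never tested, and }T(j)\text{ is tested infinitely often}\}.$$

The event $B$ does not depend on the outcomes in $T(f)$. By (7), $\mathbf P^{S\setminus\{i\}}(B)>0$. But $\mu(S\setminus\{i\})>0$, and under this hypothesis tree $j$ is bad. Since $c\ge c_0$, we get $L=\infty$, a contradiction.

The claim and (13) show that every strategy has loss at least (5).

*Step 3: an index rule gives equality in (13).* Let tree $i$ be bad. By Lemma 2, it suffices to show that almost surely every trial of $T(i)$ left available and untested is a record.

Suppose that such a trial $f$ is not a record, and let $f'$ be the last record on $[i,f]$. Then $f'$ is tested, and all later trials of $[f',f]$ have index above $\alpha(f')$. One of them is available at every subsequent moment.

By (P), the rule remains in $T(f')$, where no success can occur. It therefore tests infinitely many trials whose value of $m_i$ equals $m_i(f')>0$. This has probability zero, because $C_i(y)<\infty$ for all $y>0$ and $c\ge c_0$.

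*Step 4: an index rule completes only the best paths.* Work under $\mathbf P^S$. For $i\in S$, let $f_i$ be the last record of $H_i$, which exists by Lemma 3. Then $\alpha(f_i)=w_iM_i$, and all later trials of $H_i$ have larger indices.

By (P), after testing $f_i$ the rule stays in $T(i)$ until a success occurs there, and forever if none occurs. Hence at most $r$ of the trials $f_i$ are tested.

When $f_i$ is tested, each $j\in S$ with $f_j$ still untested has an available trial on $H_j$. Its index is at least $w_jM_j$, so $w_iM_i\ge w_jM_j$. Since $I_i=1$ requires $f_i$ to be tested,

$$\sum_{i\in S}\frac{I_i}{w_iM_i}\le{\sum_{i\in S}}^{(r)}\frac1{w_iM_i}.$$

By Step 3, the loss of an index rule is at most (5). ∎

**Proof of Theorem 2.** If $\mu$ has the form (1), so does $\mu_z$, and Section 2 gives the required order.

For the converse we exclude cycles of preferences. Transitivity was used in this way for deterministic sequencing in [22]; see [2] for a necessary condition for index rules in Pandora's problem.

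Fix $z$ and put $p_{ij}=\mu_z\{i\in K,\ j\notin K\}>0$. Fix $c_i$ and $c_j$, and give all other trials a large cost $A$.

Every optimal order begins with $i$ and $j$. Indeed, in any other order, move these two trials to the front. By nondegeneracy, the expected cost of the first expensive trial falls by a positive multiple of $A$. The expected costs of the other expensive trials do not rise, and those of $i$ and $j$ rise by at most $c_i+c_j$ in total.

By (3), if $c_i/c_j<p_{ij}/p_{ji}$, then $i$ is the only optimal first test. So $(i,c_i)$ must be senior to $(j,c_j)$.

Suppose that $p_{ij}p_{jk}p_{ki}>p_{ji}p_{kj}p_{ik}$ for some distinct $i,j,k$. Then there are costs with

$$\frac{c_i}{c_j}<\frac{p_{ij}}{p_{ji}},\qquad \frac{c_j}{c_k}<\frac{p_{jk}}{p_{kj}},\qquad \frac{c_k}{c_i}<\frac{p_{ki}}{p_{ik}},$$

and seniority has a cycle. The reverse inequality is excluded in the same way. Hence the two products are equal for every $z$.

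Write $p_{ij}/p_{ji}=(z_i/z_j)\rho_{ij}(z)$, where

$$\rho_{ij}(z)=\frac{\sum_B\mu(B\cup\{i\})\prod_{l\in B}z_l}{\sum_B\mu(B\cup\{j\})\prod_{l\in B}z_l}$$

and $B$ ranges over sets containing neither $i$ nor $j$. This function does not depend on $z_i$ or $z_j$. We have shown that $\rho_{ij}=\rho_{ik}\rho_{kj}$ for every other $k$, and the right side does not depend on $z_k$.

Thus all $\rho_{ij}$ are constant, and $\rho_{ij}=w_i/w_j$ for some positive numbers $w_i$. Comparing coefficients gives

$$\mu(B\cup\{i\})/w_i=\mu(B\cup\{j\})/w_j.$$

So $\mu(K)/w_K$ is unchanged when one element of $K$ is replaced by another. It therefore depends only on $|K|$. ∎

**Proof of Theorem 3.** For siblings $i,j$, let $L_{ij}$ be the expected cost of the tests in $T(i)$ on the event $\{j\in H\}$. Every off-path test is counted for exactly one ordered pair. Hence the loss is the sum of $L_{ij}+L_{ji}$ over all pairs of siblings.

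Fix a pair and introduce an auxiliary law. Under it $T(i)$ and $T(j)$ have laws $\mathbf P_i$ and $\mathbf P_j$, all other outcomes have law $\mathbf Q$, and these three parts are independent. The first success ends the process. Denote the expectation by $\bar{\mathbf E}$, and let $I_i,I_j$ indicate that the respective paths are wholly tested.

By (7), the true law on $\{j\in H\}$ equals $W(j)\cdot(\mathbf Q\text{ outside }T(j))\otimes\mathbf P_j$. As in Step 1, (12) gives

$$L_{ij}+L_{ji}\ge\bar{\mathbf E}\Big[I_i\frac{W(j)}{M_i}+I_j\frac{W(i)}{M_j}\Big]. \tag{14}$$

If $W(i)W(j)=0$, the integrand vanishes, since a trial of weight zero is never available.

Suppose that the loss is finite. Then $I_i+I_j\ge1$ almost surely on $\{W(i)W(j)>0\}$. Otherwise, for some $f\in T(i)$, there is positive probability that $W(j)>0$, $I_j=0$, and $f$ lies on $H_i$ but is never tested. By (7), the true path is then left incomplete with positive probability. On that event infinitely many off-path tests are made, a contradiction. So the loss is at least (6).

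For an index rule, the argument of Step 3 applies to $T(i)$ and $T(j)$ and gives equality in (14). Siblings of positive weight become available together, so Step 4 also applies, with $W(i),W(j)$ in place of $w_i,w_j$. At most one indicator equals $1$, and it multiplies the smaller fraction. The loss is therefore at most (6). ∎

## 8 Calculation of the index

**Proposition 1.** *Under Assumption D,*

$$\psi_e(y)=\min\Big\{1,\ yc(e)+\mathbf E_Q\sum_{f\in N(e)}\ell_f\,\psi_f(y/\ell_f)\Big\}, \tag{15}$$

*and $g(e)$ is the unique $y$ at which the second expression equals $1$.*

*Proof.* The argument for (10) gives the inequality $\ge$. The first value is attained by quitting. The second is attained by testing $e$ and then running the probes $\pi_{y/\ell_f}$ of its followers together, generation by generation. The second expression is continuous and strictly increasing in $y$, which proves the last assertion. ∎

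In a finite forest, (15) determines all indices by recursion from the leaves, where $\psi_e(y)=\min\{1,yc(e)\}$.

Now consider an infinite homogeneous tree. Each trial has cost $c$ and $b\ge1$ followers, whose factors are independent copies of a variable $\ell$. Suppose that $\beta_s:=b\,\mathbf E\ell^s<1$ for some $s\in(0,1)$.

Take the probe that tests an available $f$ whenever $\ell(e,f)>y$. On its tested trials $y\le y^{1-s}\ell(e,f)^s$, and on its boundary $\ell(e,f)\le y^{1-s}\ell(e,f)^s$. Summing over generations and using (8), we get

$$\psi(y)\le\frac{c+1}{1-\beta_s}\,y^{1-s}. \tag{16}$$

In particular, Assumption D holds.

Let $L_k$ be the product of the first $k$ terms of a sequence of independent copies of $\ell$, and put $Y_k=\min(1,L_k)$. Spitzer's identity [23] states that, for $\operatorname{Re}z>0$ and $|u|<1$,

$$\sum_{k\ge0}u^k\,\mathbf E\big[\min(1,L_1,\dots,L_k)^z\big]=\exp\sum_{k\ge1}\frac{u^k}{k}\,\mathbf EY_k^z. \tag{17}$$

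Zero values of $\ell$ are covered by passing to the limit from $\max(\ell,\varepsilon)$, with $0^z=0$. If $\operatorname{Re}z\ge s$, both series converge absolutely on a disc of radius greater than $b$. So (17) also holds at $u=b$.

The number $g$ is the same for all trials. Formula (9) with $h=1$, together with (17), gives

$$g=\frac1c\exp\Big\{-\sum_{k\ge1}\frac{b^k}{k}\,\mathbf EY_k\Big\}. \tag{18}$$

**Corollary 1.** *In the model of Section 3, let $\mu$ have the form (1) with $a_0=0$. Then always using an arm that maximizes (4) minimizes the total expected loss, and this minimum is finite.*

*Proof.* Take $b=1$ and $r=1$. Let $\ell$ be the density of the part of $P_i$ that is absolutely continuous with respect to $Q_i$. An observation from the singular part counts as a success, since that arm can afterwards be used forever without loss.

Because $P_i\neq Q_i$, we have $\beta_{1/2}<1$. Also $\mathbf EY_k=1-\|P_i^k-Q_i^k\|$. Theorem 1 and (18) give optimality.

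By (9), $\mathbf EM_i^{-1/2}\le c_i\sqrt{g}\sum_k\beta_{1/2}^k<\infty$. Every contributing set $S$ in (5) has at least two elements, and $\min(x,x')\le\sqrt{xx'}$. By independence, (5) is finite. ∎

Our second application is a $b$-ary tree of depth $d$, with $b\ge2$ and a target at a uniformly chosen leaf. Given the target, the non-root vertices have independent labels. Their law is $P$ on the route to the target and $Q$ elsewhere, where $P\ll Q$.

A vertex may be tested once its parent has been tested. Testing an inner vertex reveals the labels of its children, and testing a leaf reveals whether it is the target. Let $V_d$ be the minimal expected number of tests needed to find the target.

This is Problem II with unit costs and $\ell=b^{-1}dP/dQ$, distributed under $Q$. By Theorem 3, it is optimal to maximize the log-likelihood ratio along the route, minus the depth times $\log b$, plus a correction $\log g(e)$ that depends only on the height of the vertex. The first two terms form the Fano metric of sequential decoding; see Massey [15].

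**Corollary 2.** *If $b\,\mathbf E\sqrt\ell<1$, then $V_d/d\to1+\lambda<\infty$ as $d\to\infty$, where, with $z=\frac12+\mathrm it$,*

$$\lambda=\frac{b(b-1)}{4\pi}\int_{-\infty}^{\infty}\Big|\frac{\mathbf E\ell^z}{z}\Big|^2\exp\Big\{\sum_{k\ge1}\frac{b^k}{k}\,\mathbf E\big(2\operatorname{Re}Y_k^z-Y_k\big)\Big\}\,dt. \tag{19}$$

The hypothesis corresponds to the classical condition that the rate is below the computational cutoff rate; see [7]. Formula (19) gives the best constant over all strategies in this search model. It is proved in the Appendix.

## 9 Relation to the Gittins index and concluding remarks

Two special cases become familiar problems after a change of measure to $\mathbf Q$. For independent arms, the cost of testing arm $i$ is multiplied by a constant times $\prod_{j\ne i}(1+W_j)$, where $W_j$ is the current weight of arm $j$. This is the multiplicative form of Nash [18]. In Problem II the multiplier is the sum of the weights of the other available trials. This is a holding-cost problem for a branching bandit, so for finite forests the existence of an optimal priority rule can also be obtained from [16, 26].

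With exactly $k$ good arms, the multiplier is proportional to the $k$-th elementary symmetric polynomial in the other weights. Theorem 1 shows that one index serves all these polynomials. Theorem 2 shows that, under its nondegeneracy condition, their nonnegative combinations exhaust the possibilities.

The loss criterion is essential to our proof. We make no claim for discounting, for a finite horizon, or for a DM who may quit. Nor do we treat costs charged in good trees, beyond Theorem 3 and Remark 2. It would be interesting to know what replaces (1) when the dependence involves more than two hidden states per arm.

## 10 Appendix

*Proof of Corollary 2.* By continuity, choose $s<1/2$ with $\beta_s<1$. Let $\psi_k,C_k$ refer to a vertex of height $k$, and let $\psi,C$ refer to the infinite tree.

The function $\psi$ is a fixed point of (15), while $\psi_k$ results from $k+1$ iterations of (15) starting at zero. By monotonicity of this recursion and (16),

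$$0\le\psi(y)-\psi_k(y)\le b^{k+1}\,\mathbf E\big[L_{k+1}\,\psi(y/L_{k+1})\big]\le\mathrm{const}\cdot y^{1-s}\beta_s^{k+1}.$$

Put $\varphi_k(y)=\mathbf E[\ell\,\psi_k(y/\ell)]$, and define $\varphi$ similarly. These functions are concave, $\varphi_k\le\varphi$, and $\varphi_k\to\varphi$. Hence $\varphi_k'(y)=\mathbf E\,C_k(y/\ell)$ converges to $\varphi'(y)$ almost everywhere. Moreover,

$$0\le\varphi_k'(y)\le\varphi(y)/y\le\mathrm{const}\cdot\min(y^{-s},y^{-1}).$$

The last function is square integrable on $(0,\infty)$.

By (9), for fixed weights $w,w'$,

$$\mathbf E\min\{w'/M_i,\ w/M_j\}=\int_0^\infty C_i(y/w)\,C_j(y/w')\,dy.$$

The expected weights of the vertices at any one depth sum to $1$. The path itself requires $d+1$ tests. Formula (6) therefore gives

$$V_d=d+1+\binom b2\sum_{k=0}^{d-1}\int_0^\infty\varphi_k'(y)^2\,dy.$$

By dominated convergence, $V_d/d\to1+\binom b2\int_0^\infty\varphi'(y)^2\,dy$, which is finite.

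For $\operatorname{Re}z=1/2$, Fubini's theorem and (17) yield

$$\int_0^\infty y^{z-1}\varphi'(y)\,dy=\frac{\mathbf E\ell^z}{z}\;\mathbf E_Q\sum_fm_e(f)^z=\frac{g^z\,\mathbf E\ell^z}{z}\exp\sum_{k\ge1}\frac{b^k}{k}\,\mathbf EY_k^z.$$

By Plancherel's theorem for the Mellin transform, $\int\varphi'^2\,dy$ is $1/(2\pi)$ times the integral over $t$ of the squared modulus of this expression. Substituting $|g^z|^2=g$ and (18) gives (19). ∎
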